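# Optimal Regret for Multi-Objective Bayesian Optimization using Random Scalarizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Random scalarizations let a user direct multi-objective Bayesian optimization towards chosen trade-offs. For $K$ objectives on $[0,1]^d$ with Matérn-$\nu$ priors, the guarantee of Paria, Kandasamy and Póczos gives expected cumulative regret $O(T^{(\nu+d)/(2\nu+d)}\sqrt{\ln T})$. We show that the relevant dimension is that of the Pareto set. For $\nu>2$, $K\ge2$ and any distribution over monotone Lipschitz scalarizations, their Thompson sampling algorithm has regret $O(T^{(\nu+m)/(2\nu+m)})$ with $m=\min\{d,K-1\}$ and no logarithmic factor. Their UCB algorithm is within a factor $\sqrt{\ln T}$ of this rate. We prove a lower bound of the same order for every algorithm, using Tchebyshev scalarizations with any weight density. For all $\nu>0$ and all $d$, Thompson sampling has regret $O(T^{K/(K+1)})$, and no smaller exponent holds in that generality.

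## 1 Introduction

Bayesian optimization (BO) uses a probabilistic model to decide where to evaluate a costly unknown function. An evaluation often returns several measurements $f(x)=(f_1(x),\dots,f_K(x))$ that cannot all be maximized at once. One then looks for Pareto optimal points, at which a gain in one measurement forces a loss in another.

Paria et al. (2019) describe the trade-offs of interest by a distribution over scalarizations $s_\lambda:\mathbb R^K\to\mathbb R$. Their method, MOBO-RS, draws a new scalarization in each round and applies Thompson sampling (TS) or an upper confidence bound (UCB) to it. For $L$-Lipschitz monotone scalarizations and fixed noise variance, their main theorem bounds the expected cumulative regret by

$$O\big(LK\sqrt{Td\,\gamma_T\ln T}\big),\tag{1}$$

where $\gamma_T$ is the maximum information gain. For Matérn-$\nu$ kernels, $\gamma_T\asymp T^{d/(2\nu+d)}$ (Janz et al., 2026). The exponent of $T$ in (1) therefore tends to one as the input dimension $d$ grows, even with only two objectives.

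The bound (1) pays for learning $f$ on the whole domain. However, every monotone scalarization is maximized on the Pareto set, and for two smooth objectives that set is typically a union of curves. We show that MOBO-RS pays only for learning $f$ near this set, and that no algorithm can pay less. We make three contributions.

1. For $\nu>2$, we replace $d$ in the exponent by $m=\min\{d,K-1\}$, for both TS and UCB. For TS we also remove the logarithm. The algorithms are unchanged, and the scalarizations need only be monotone and Lipschitz. With $\nu=5/2$, $K=2$ and $d=10$, the bound for TS improves from $T^{5/6}\sqrt{\ln T}$ to $T^{7/12}$.
2. We prove a lower bound for all algorithms that matches the rate of TS up to a constant.
3. We cover rough priors, $0<\nu\le2$, which fall outside the smoothness assumption used for (1). The exponent never exceeds $K/(K+1)$.

### Related Work

Random scalarizations were used in ParEGO (Knowles, 2006). Golovin and Zhang (2020) apply a bound of the form (1) to hypervolume scalarizations. Chowdhury and Gopalan (2021) give information-gain bounds for objectives in a vector-valued reproducing kernel Hilbert space (RKHS). For the Bayesian scalarized regret studied here, we know of no earlier improvement on the exponent in (1) and no matching lower bound.

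The closest analyses concern a single objective. After the one-dimensional results of Scarlett (2018), Iwazaki (2025) and Takeno and Iwazaki (2026) obtained $\tilde O(\sqrt T)$ regret with high probability by localizing the information gain around the maximizer. Zheng (2026) obtained such bounds in expectation for UCB rules, by bounding the expected number of grid cells that contain a nearly optimal point. We take the idea of localization from these works, and our Lemma 2 is a multi-objective counterpart of Zheng's cell count. Grill et al. (2018) proved a count of this kind for Brownian motion. These results concern one fixed maximizer, whereas here the maximizer changes in every round.

The description of smooth Pareto sets as $(K-1)$-dimensional objects goes back to Smale (1973); see Lovison and Pecci (2014). Dimension-dependent guarantees for other multi-objective criteria appear in Turğay et al. (2018) and Nika et al. (2020).

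Several of our tools adapt known ones. We use the posterior-matching identity of Russo and Van Roy (2014), and the principle that a posterior sample is often optimistic (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). We count rounds of large variance as in Cai et al. (2021), using partitions and low-rank approximations in the spirit of Janz et al. (2020, 2026). Bump functions are standard in lower bounds (Scarlett et al., 2017).

## 2 Background

**Gaussian Processes.** Let $\mathcal X=[0,1]^d$ and $K\ge2$. The objectives $f_k\sim\mathcal{GP}(0,\kappa_k)$ are independent. Their kernels are known and stationary, with $\kappa_k(x,x)\le1$ and spectral densities

$$S_k(\omega)\asymp(1+|\omega|)^{-2\nu-d}\tag{2}$$

for a common $\nu>0$. This includes Matérn-$\nu$ kernels with arbitrary lengthscales. We use continuous versions of all processes.

For a fixed $k$, regard the complex space $L^2(S_k)$ as a real Hilbert space. The feature map $\Phi(x)=e^{i\omega^\top x}$ satisfies $\langle\Phi(x),\Phi(x')\rangle=\kappa_k(x,x')$.

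**Bayesian Optimization.** A query $x_t$ reveals each $f_k(x_t)$ with independent $\mathcal N(0,\rho_k)$ noise, where $\rho_k>0$ is known. Given the first $t-1$ rounds, the objectives are again independent Gaussian processes. The posterior covariance of $f_k$ is

$$\langle W_t\Phi(x),W_t\Phi(x')\rangle,\qquad W_t=\Big(I+\rho_k^{-1}\sum_{t'<t}\Phi(x_{t'})\otimes\Phi(x_{t'})\Big)^{-1/2}.\tag{3}$$

We write $\mu_t(x),\sigma_t(x)\in\mathbb R^K$ for the posterior means and standard deviations, and $\bar\sigma_t(x)=\max_k\sigma_{tk}(x)\le1$.

## 3 Our Approach

This section specifies the scalarizations, the sets on which the analysis rests, and the two algorithms.

### 3.1 Random Scalarizations

A *scalarization* is a function $s:\mathbb R^K\to\mathbb R$ that is $L$-Lipschitz in the $\ell_1$-norm and satisfies

$$s(y)<s(y')\quad\text{whenever }y_k<y'_k\text{ for all }k.\tag{4}$$

By continuity, $s$ is nondecreasing in each coordinate. Condition (4) is slightly weaker than the monotonicity assumed by Paria et al. For $\lambda$ in the open probability simplex, it holds with $L=1$ for the linear scalarization $\lambda^\top y$ and for the Tchebyshev scalarization

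$$s_\lambda(y)=\min_k\lambda_k(y_k-z_k),\tag{5}$$

where $z\in\mathbb R^K$ is a fixed reference point.

At the start of round $t$, a parameter $\lambda_t\sim p$ is drawn independently of $f$ and of the past. Put $s_t=s_{\lambda_t}$, and let $\mathcal H_t$ consist of the first $t-1$ rounds together with $\lambda_t$. An algorithm chooses $x_t$ using $\mathcal H_t$ and independent randomness.

### 3.2 Nearly Pareto Optimal Points

For $\eta\ge0$ and a scalarization $s$, define

$$\begin{aligned}
\mathcal P(\eta)&=\{x\in\mathcal X:\text{no }x'\in\mathcal X\text{ has }f_k(x')>f_k(x)+\eta\text{ for all }k\},\\
\mathcal P^s(\eta)&=\{x\in\mathcal X:s(f(x)+\eta\mathbf 1)\ge\max\nolimits_{x'}s(f(x'))\}.
\end{aligned}$$

By (4), $\mathcal P^s(\eta)\subseteq\mathcal P(\eta)$ for every $s$. The tolerance is placed inside $s$, so no lower bound on the slope of $s$ will be needed.

For $\nu>2$, we show that $\mathcal P(h^\nu)$ meets $O(h^{-(K-1)})$ cells of side $h$ in expectation. This count determines the regret exponent. Each single set $\mathcal P^s(h^\nu)$ meets only $O(1)$ cells in expectation. This second count removes the logarithm for TS.

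### 3.3 Scalarized Thompson Sampling and UCB

MOBO-RS queries a maximizer of one of the following functions, with ties broken by a fixed measurable rule.

| Method | Function maximized in round $t$ |
|---|---|
| TS | $s_t(f'_t(x))$, where $f'_t$ is a fresh posterior sample of $f$ |
| UCB | $s_t\big(\mu_t(x)+\sqrt{\beta_t}\,\sigma_t(x)\big)$, where $\beta_t=b\ln t$ |

When the confidence bounds hold, a UCB query is nearly Pareto optimal, with tolerance proportional to its own posterior standard deviation. A TS query need not be. We handle TS by a symmetry between $f$ and $f'_t$. If some type of query has probability $q$, then with probability at least $q^2/2$ the query is of that type and the sample is also optimistic. Squaring the probability turns out not to affect the rate.

## 4 Regret Bounds

The instantaneous and cumulative regrets are

$$r_t=\max_{x\in\mathcal X}s_t(f(x))-s_t(f(x_t)),\qquad\mathcal R_C(T)=\sum_{t=1}^Tr_t.$$

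Expectations are over $f$, the noise, the parameters $\lambda_t$ and the algorithm. Constants $c,C>0$ may change between occurrences. They may depend on $d$, $K$, the kernels, the noise variances and $b$, but never on $T$.

**Theorem 1.** *Let*

$$m=\begin{cases}\min\{d,K-1\},&\nu>2,\\ \min\{d,\nu(K-1)\},&0<\nu\le2.\end{cases}$$

*For every distribution over scalarizations and every $T\ge2$, MOBO-RS with TS satisfies*

$$\mathbb E\mathcal R_C(T)\le CL\,T^{\frac{\nu+m}{2\nu+m}}.$$

*With UCB and a sufficiently large constant $b$, the same bound holds with an extra factor $\sqrt{\ln T}$ if $\nu>2$, and $(\ln T)^{(\nu+d)/(2\nu)}$ otherwise. The constant $C$ does not depend on the scalarizations or on $p$.*

**Theorem 2.** *Let $\nu>1$ and $n=\min\{d,K-1\}$. Take the Tchebyshev scalarizations (5), with any $z$ and any $p$ that has a density on the simplex. There is $c>0$, which may also depend on $p$ and $z$, such that every algorithm satisfies, for all $T\ge1$,*

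$$\mathbb E\mathcal R_C(T)\ge c\,T^{\frac{\nu+n}{2\nu+n}}.$$

Both theorems are proved in the appendix. For TS they match up to constants whenever $\nu>2$. This is the Matérn range covered by the fourth-derivative condition used to derive (1). They also match when $\nu>1$ and $K>d$. Thus, for $\nu>2$, the bound (1) is polynomially loose exactly when $K\le d$, and it is loose for TS by a factor $\sqrt{\ln T}$ otherwise.

Since $m\le\nu(K-1)$ in all cases, TS always has regret $O(T^{K/(K+1)})$. Taking $d\ge K-1$ and $\nu\downarrow1$ in Theorem 2 shows that no smaller exponent is valid for all $\nu$ and $d$.

For $1<\nu\le2$, the proof also allows $m=(1-\alpha)d+\alpha(K-1)$ for any $0<\alpha<\nu-1$. At $\nu=2$, the upper bound therefore comes arbitrarily close to the exponent of Theorem 2.

## 5 Conclusion

For Matérn priors with $\nu>2$, the optimal regret over the class of monotone Lipschitz random scalarizations has order $T^{(\nu+m)/(2\nu+m)}$ with $m=\min\{d,K-1\}$. Scalarized Thompson sampling attains it.

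These results concern the dependence on $T$ for kernels satisfying (2). Unlike the explicit factors in (1), our constants may grow rapidly with $d$ and $K$. Particular families, such as linear scalarizations, may admit smaller regret. We leave open the exact exponent when $\nu\le1$, and when $1<\nu<2$ with $K\le d$.

# Appendix

## A Proofs

We first decompose the regret of TS according to the posterior standard deviation at the query. Section A.1 bounds the size of the nearly optimal sets, and Section A.2 uses these bounds on each term. Section A.3 treats UCB, and Section A.4 proves the lower bound. The lemmas in Section A.5 do not depend on the others.

We use three standard facts (Wendland, 2004, Chapter 10; Adler and Taylor, 2007; Bogachev, 1998).

- **(F1)** Under (2), the RKHS norm of $\kappa_k$ on $\mathbb R^d$ is equivalent to the Sobolev norm of order $\nu+d/2$. Restriction to $\mathcal X$ does not increase the RKHS norm.
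- **(F2)** The norm $\|f\|_\infty$ has all moments. So does $\|f\|_{C^{1,\alpha}}$ if $0<\alpha\le1$ and $\alpha<\nu-1$. If $\nu>1$, every $C^1$ ball centered at an RKHS element has positive prior probability.
- **(F3)** (Dudley and Borell–TIS.) Let $Z$ be a separable centered Gaussian process with variances at most one. Suppose its $L^2$ covering numbers at radius $u\in(0,1]$ are at most $(A/u)^D$, where $A\ge2$ and $D\ge1$. Then $\mathbb P(\sup|Z|>C\sqrt{D\ln A}+a)\le2e^{-a^2/2}$ for all $a\ge0$.

Put $h_j=2^{-j}$ and $\epsilon_j=h_j^\nu$ for $j\ge0$. The *level-$j$ cells* are the dyadic cubes of side $h_j$, with boundaries assigned so that they form nested partitions of $\mathcal X$. Let $N_j(A)$ be the number of level-$j$ cells that meet $A$.

For a level-$j$ cell $Q$, let $x_Q$ be its center and $Q^+$ the concentric open cube of side $3h_j$. By (F1), rescaling a fixed smooth function gives a bump $\phi_Q$ with

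$$0\le\phi_Q\le1,\qquad\phi_Q=1\text{ on }Q,\qquad\phi_Q=0\text{ off }Q^+,\qquad\|\phi_Q\|_{\kappa_k}\le C/\epsilon_j.\tag{6}$$

Let $J$ be the least integer with $2^{J(2\nu+m)}\ge T$. Then

$$2^{Jm}\asymp T\epsilon_J^2,\qquad T\epsilon_J\asymp T^{(\nu+m)/(2\nu+m)}.\tag{7}$$

For $j<J$, let $E_{tj}$ be the event $\epsilon_{j+1}<\bar\sigma_t(x_t)\le\epsilon_j$. Let $E_{tJ}$ be the event $\bar\sigma_t(x_t)\le\epsilon_J$. For each $t$, exactly one of these events occurs. For TS, define

$$e_t=\|f'_t(x_t)-\mu_t(x_t)\|_\infty,\qquad a_j=1+J-j,\qquad B_{tj}=E_{tj}\cap\{e_t\le a_j\epsilon_j\}.$$

**Lemma 1.** *For TS,*

$$\mathbb E\mathcal R_C(T)\le2LK\sum_{j=0}^J\sum_{t=1}^T\Big(a_j\epsilon_j\,\mathbb P(B_{tj})+\mathbb E\big[e_t\mathbf 1\{E_{tj},\ e_t>a_j\epsilon_j\}\big]\Big).$$

*Proof.* Given $\mathcal H_t$, the functions $f$ and $f'_t$ are independent and identically distributed. Hence

$$\mathbb Er_t=\mathbb E\big[s_t(f'_t(x_t))-s_t(f(x_t))\big]\le LK\,\mathbb E[e_t+\bar\sigma_t(x_t)].$$

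The inequality uses that, given $(\mathcal H_t,f'_t)$, the variable $f_k(x_t)-\mu_{tk}(x_t)$ is centered with standard deviation $\sigma_{tk}(x_t)$. On $E_{tj}$ we have $e_t+\bar\sigma_t(x_t)\le2\max\{e_t,a_j\epsilon_j\}$, and the claim follows. ∎

### A.1 Size of the Nearly Optimal Sets

**Lemma 2.** *If $0<\alpha\le1$ and $\alpha<\nu-1$, then for all $j$,*

$$\mathbb EN_j\big(\mathcal P(h_j^{1+\alpha})\big)\le C_\alpha\,2^{j((1-\alpha)d+\alpha(K-1))}.$$

*Proof.* Write $h=h_j$, $\delta=h^\alpha$ and $Y=1+\|f\|_{C^{1,\alpha}}$. Fix a cell $Q$. Let $I$ be the set of coordinates in which $Q$ touches neither face of $\mathcal X$. We show that

$$\mathbb P\big(Q\cap\mathcal P(h^{1+\alpha})\ne\emptyset\big)\le C\delta^{|I|-K+1}.\tag{8}$$

We may assume that $I\ne\emptyset$ and that $\delta$ is below a small constant, since (8) is otherwise trivial.

Suppose $x\in Q\cap\mathcal P(h^{1+\alpha})$. For every $v$ in the unit ball of $\mathbb R^I$, the point $x+hv$ lies in $\mathcal X$. Some $k$ therefore has $f_k(x+hv)-f_k(x)\le h^{1+\alpha}$, and Taylor's formula gives $\min_kv^\top\nabla_If_k(x)\le CY\delta$. With $w$ ranging over the probability simplex, the minimax theorem gives

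$$\min_w|\nabla_I(w^\top f)(x)|=\max_{|v|\le1}\min_kv^\top\nabla_If_k(x)\le CY\delta.$$

Fix a $\delta$-net of the simplex with at most $C\delta^{-(K-1)}$ points. For some $w$ in the net, the vector $\zeta=\nabla_I(w^\top f)(x_Q)$ then satisfies $|\zeta|\le CY\delta$.

For fixed $w$, the vector $\zeta$ is Gaussian. The eigenvalues of its covariance lie between two positive constants, by (2), independence of the objectives and $\sum_kw_k^2\ge1/K$. Gaussian regression gives $f=f^\perp+\sum_{i\in I}\zeta_ig_i$ with $f^\perp$ independent of $\zeta$. Each $g_i$ is a combination, with bounded coefficients, of the functions $\mathbb E[\zeta_lf]$. So $\|g_i\|_{C^{1,\alpha}}\le C$ by (F2).

Put $Y^\perp=1+\|f^\perp\|_{C^{1,\alpha}}$. Then $|Y-Y^\perp|\le C|\zeta|$, so the moments of $Y^\perp$ are bounded uniformly in $Q$ and $w$. For small $\delta$, the inequality $|\zeta|\le CY\delta$ implies $|\zeta|\le2CY^\perp\delta$. By independence and the bounded density of $\zeta$, this has probability at most $C\delta^{|I|}$. A union bound over the net proves (8).

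At most $2^dh^{-|I|}$ cells have a given set $I$. Summing (8) over the cells completes the proof. ∎

**Lemma 3.** *For every $j\ge0$, $a\ge1$ and scalarization $s$,*

$$\mathbb EN_j\big(\mathcal P^s(a\epsilon_j)\big)\le Ca^{d/\nu},\qquad\mathbb EN_j\big(\mathcal P(a\epsilon_j)\big)\le Ca^{d/\nu}2^{jm}.$$

*The constant does not depend on $s$.*

*Proof.* For a nonempty family $\mathcal S$ of scalarizations and a continuous $g:\mathcal X\to\mathbb R^K$, put

$$\mathcal P^{\mathcal S}_g(\eta)=\{x:s(g(x)+\eta\mathbf 1)\ge\max\nolimits_{x'}s(g(x'))\text{ for some }s\in\mathcal S\}.$$

If $\mathcal S=\{s\}$, then $\mathcal P_f^{\mathcal S}=\mathcal P^s$. If $\mathcal S$ consists of all functions $\min_k(y_k-z_k)$ with $z\in\mathbb R^K$, then $\mathcal P^{\mathcal S}_f=\mathcal P$. One inclusion follows from (4), and the other by taking $z=f(x)$.

*Step 1: changing the tolerance.* Let $n_j(a)=\mathbb EN_j(\mathcal P_f^{\mathcal S}(a\epsilon_j))$ and $\bar n_j=\max_{i\le j}n_i(1)$, so that $1\le\bar n_j\le2^{jd}$. Put $l=\lceil\nu^{-1}\log_2a\rceil$. If $l\le j$, then $a\epsilon_j\le\epsilon_{j-l}$, and each level-$(j-l)$ cell contains $2^{ld}$ level-$j$ cells. If $l>j$, there are fewer than $2^{ld}$ level-$j$ cells in total. In either case,

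$$n_j(a)\le2^da^{d/\nu}\bar n_j.\tag{9}$$

*Step 2: reduction to essential cells.* Call a level-$j$ cell $Q$ *essential* for $g$ if there are $x\in Q$ and $s\in\mathcal S$ with

$$s(g(x)-\epsilon_j\mathbf 1)\ge s(g(x'))\quad\text{for all }x'\in\mathcal X\setminus Q^+.$$

We call $x$ a witness. Let $q_j$ be the expected number of level-$j$ cells that are essential for $f$. We claim that, uniformly in $\mathcal S$,

$$\bar n_j\le C\max_{i\le j}q_i.\tag{10}$$

Fix $Q$ and put $\psi=\epsilon_j\phi_Q\mathbf 1$. By (6), its norm in the product RKHS is at most $1/\tau$ for a constant $\tau>0$. Subtracting $\tau^2\psi\otimes\psi$ from the covariance of $f$ thus leaves a positive semidefinite kernel. We may therefore realize $f$ as $f^0+\xi\psi$, with $\xi\sim\mathcal N(0,\tau^2)$ independent of $f^0$.

Write $f^u=f^0+u\psi$, and let $A(u,a)$ be the event that $Q$ meets $\mathcal P^{\mathcal S}_{f^u}(a\epsilon_j)$. The event $A(u,1)$ has two consequences.

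1. For $v\ge u+2$, the cell $Q$ is essential for $f^v$. Indeed, $f^v-\epsilon_j\mathbf 1\ge f^u+\epsilon_j\mathbf 1$ on $Q$, while $f^v=f^u$ off $Q^+$.
2. For $v\le u$, the event $A(v,1+u-v)$ holds. Indeed, $f^v\le f^u$ everywhere, while $f^v+(u-v)\epsilon_j\mathbf 1=f^u$ on $Q$.

Let $\xi'$ be an independent copy of $\xi$, so that $f^{\xi'}$ has the law of $f$. Let $R\ge1$ be an integer. Apply the first consequence on $\{\xi\le R,\ \xi'\ge R+2\}$. Apply the second on $\{l<\xi\le l+1,\ 0\le\xi'\le1\}$ for each integer $l\ge R$. Independence gives

$$\mathbb P(A(\xi,1))\le\frac{\mathbb P(Q\text{ is essential for }f)}{\mathbb P(\xi\ge R+2)}+\sum_{l\ge R}\frac{\mathbb P(\xi>l)}{\mathbb P(0\le\xi\le1)}\,\mathbb P(A(\xi,l+2)).$$

Summing over $Q$ and using (9),

$$n_j(1)\le C_Rq_j+C\bar n_j\sum_{l\ge R}(l+2)^{d/\nu}e^{-l^2/(2\tau^2)}.$$

Choose the constant $R$ so that the last term is at most $\bar n_j/2$. The resulting inequality holds at every level. Taking the maximum over levels up to $j$ proves (10).

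*Step 3: counting essential cells.* Suppose two essential cells have disjoint closures, and let $x,x'$ be their witnesses. Each witness lies outside the enlargement of the other cell.

If $\mathcal S=\{s\}$, then (4) gives both $s(f(x))>s(f(x'))$ and the reverse inequality. This is impossible, so $q_j\le3^d$. The first assertion follows from (9) and (10).

For the family defining $\mathcal P$, condition (4) gives indices $k,l$ with $f_k(x)-f_k(x')\ge\epsilon_j$ and $f_l(x)-f_l(x')\le-\epsilon_j$. The values of $(f_i-f_K)_{i<K}$ at $x$ and $x'$ are therefore at least $\epsilon_j$ apart in the maximum norm. The cells split into $2^d$ classes, each with pairwise disjoint closures. A packing bound in $\mathbb R^{K-1}$ gives

$$q_j\le2^d\,\mathbb E(1+4\|f\|_\infty/\epsilon_j)^{K-1}\le C2^{j\nu(K-1)}.$$

Together with (9), (10) and $\bar n_j\le2^{jd}$, this proves the second assertion for $\nu\le2$. For $\nu>2$ we have $\epsilon_j\le h_j^2$. Lemma 2 with $\alpha=1$ and the bound $\bar n_j\le 2^{jd}$ then give $\bar n_j\le C2^{jm}$, and (9) applies again. ∎

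The last step works for any $\alpha$ allowed in Lemma 2, with $m=(1-\alpha)d+\alpha(K-1)$. For $\nu\le2$, the arguments below use only Lemma 3 and $m>0$. This justifies the final remark of Section 4.

### A.2 Upper Bound for TS

**Lemma 4.** *Let $B$ be an event determined by $(\mathcal H_t,f'_t)$ on which $\bar\sigma_t(x_t)\le\epsilon$ and $e_t\le a\epsilon$, where $a,\epsilon>0$. Then*

$$\mathbb P(B)^2\le2\,\mathbb P\big(B,\ x_t\in\mathcal P^{s_t}(2a\epsilon)\big)+4Ke^{-a^2/2}.$$

*Proof.* Condition on $\mathcal H_t$. Let $O$ be the event $\max s_t\circ f'_t\ge\max s_t\circ f$. Let $B^*$ be the event $B$ with $f$ in place of $f'_t$. Exchanging $f$ and $f'_t$ preserves their joint law and the event $B\cap B^*$. Hence

$$\mathbb P(B\cap O\mid\mathcal H_t)\ge\tfrac12\mathbb P(B\cap B^*\mid\mathcal H_t)=\tfrac12\mathbb P(B\mid\mathcal H_t)^2.$$

Jensen's inequality gives $\mathbb P(B\cap O)\ge\mathbb P(B)^2/2$.

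Given $(\mathcal H_t,f'_t)$ in $B$, the event $\|f(x_t)-\mu_t(x_t)\|_\infty>a\epsilon$ has probability at most $2Ke^{-a^2/2}$. Outside this event, $f(x_t)+2a\epsilon\mathbf 1\ge f'_t(x_t)$. On $O$, this implies $x_t\in\mathcal P^{s_t}(2a\epsilon)$. ∎

The next lemma replaces the usual union bound over the domain, which is the source of the logarithm in (1).

**Lemma 5.** *For all $t$, $j$ and $a\ge1$,*

$$\mathbb P\big(\bar\sigma_t(x_t)\le\epsilon_j,\ e_t>a\epsilon_j\big)\le Ce^{-ca^2}.$$

*Proof.* Let $B=\{\bar\sigma_t(x_t)\le\epsilon_j,\ a\epsilon_j<e_t\le2a\epsilon_j\}$. Given $\mathcal H_t$, the sample $f'_t$ is independent of $f$. Lemma 7 therefore gives

$$\mathbb P(B,\ x_t\in Q\mid\mathcal H_t,f)\le Ce^{-ca^2}$$

for every level-$j$ cell $Q$. The set $\mathcal P^{s_t}(4a\epsilon_j)$ is determined by $(\lambda_t,f)$. Summing over the cells that meet it,

$$\mathbb P\big(B,\ x_t\in\mathcal P^{s_t}(4a\epsilon_j)\big)\le Ce^{-ca^2}\,\mathbb EN_j\big(\mathcal P^{s_t}(4a\epsilon_j)\big)\le Ca^{d/\nu}e^{-ca^2}.$$

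The last step uses Lemma 3 and the independence of $\lambda_t$ and $f$. Lemma 4, with $2a$ in place of $a$, now gives $\mathbb P(B)\le Ce^{-ca^2}$. Sum this bound over $a,2a,4a,\dots$. ∎

**Proof of Theorem 1 for TS.** For $A\subseteq\mathcal X$, let

$$M_j(A)=\#\{t\le T:x_t\in A,\ \bar\sigma_t(x_t)>\epsilon_{j+1}\}.$$

Lemma 8 bounds $M_j(A)$ for every query sequence and every set, so it applies to random sets. Since $\mathcal P(a\epsilon_j)\subseteq\mathcal P(a\epsilon_i)$ for $i\le j$, Lemmas 3 and 8 give, for $a\ge1$,

$$\mathbb EM_j\big(\mathcal P(a\epsilon_j)\big)\le Ca^{d/\nu}\epsilon_j^{-2}\sum_{i\le j}(1+j-i)2^{im}\le Ca^{d/\nu}\epsilon_j^{-2}2^{jm}.\tag{11}$$

For $j<J$, apply the Cauchy–Schwarz inequality, Lemma 4 and the inclusion $\mathcal P^{s_t}\subseteq\mathcal P$:

$$\sum_t\mathbb P(B_{tj})\le\Big(T\sum_t\mathbb P(B_{tj})^2\Big)^{1/2}\le\sqrt{2T\,\mathbb EM_j(\mathcal P(2a_j\epsilon_j))}+CTe^{-a_j^2/4}.$$

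For $j=J$, the sum is at most $T$. Integrating the tail bound of Lemma 5 gives, for every $j\le J$,

$$\mathbb E\big[e_t\mathbf 1\{E_{tj},\ e_t>a_j\epsilon_j\}\big]\le C\epsilon_je^{-ca_j^2}.$$

Substituting these bounds and (11) into Lemma 1,

$$\mathbb E\mathcal R_C(T)\le CL\sum_{j=0}^J\Big(a_j^{1+d/(2\nu)}\sqrt{T2^{jm}}+T\epsilon_ja_je^{-ca_j^2}\Big).$$

Put $i=J-j$. By (7), the right side is at most

$$CLT\epsilon_J\sum_{i\ge0}\Big((1+i)^{1+d/(2\nu)}2^{-im/2}+(1+i)2^{i\nu}e^{-c(1+i)^2}\Big).$$

The series converges because $m>0$, and (7) gives the stated rate. ∎

### A.3 Extending to UCB

Let $G_t$ be the event that $|f_k(x)-\mu_{tk}(x)|\le\sqrt{\beta_t}\,\sigma_{tk}(x)$ for all $x$ and $k$. We bound its failure probability by chaining the standardized posterior error, as in Zheng (2026).

By (3), $ct^{-1/2}I\preceq W_t\preceq I$, so $\sigma_{tk}(x)\ge c/\sqrt t$. With $\theta=\min\{\nu,1\}/2$, condition (2) gives $\|\Phi(x)-\Phi(x')\|\le C|x-x'|^\theta$. Given $\mathcal H_t$, the process $(f_k-\mu_{tk})/\sigma_{tk}$ thus has unit variance and $L^2$ increments at most $C\sqrt t\,|x-x'|^\theta$. By (F3), $\mathbb P(G_t^c)\le t^{-4}$ for all $t\ge2$ once $b$ is large enough. The same bound is trivial for $t=1$. Since $r_t\le2LK\|f\|_\infty$, Cauchy–Schwarz gives $\sum_t\mathbb E[r_t\mathbf 1\{G_t^c\}]\le CL$.

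Put $a=\max\{1,2\sqrt{\beta_T}\}$. On $G_t$, monotonicity and the choice of $x_t$ give

$$\max_xs_t(f(x))\le s_t\big(\mu_t(x_t)+\sqrt{\beta_t}\,\sigma_t(x_t)\big)\le s_t\big(f(x_t)+a\bar\sigma_t(x_t)\mathbf 1\big).$$

Hence $r_t\le LKa\bar\sigma_t(x_t)$ and $x_t\in\mathcal P(a\bar\sigma_t(x_t))$. Splitting the rounds according to the events $E_{tj}$,

$$\mathbb E\mathcal R_C(T)\le CL+LKa\Big(T\epsilon_J+\sum_{j<J}\epsilon_j\,\mathbb EM_j(\mathcal P(a\epsilon_j))\Big).\tag{12}$$

By (7), $\sum_{j<J}\epsilon_j^{-1}2^{jm}\le CT\epsilon_J$. So (11) bounds (12) by $CLa^{1+d/\nu}T\epsilon_J$, which is the claim for $\nu\le2$.

Now let $\nu>2$. If $a\epsilon_j\le h_j^2$, then $\mathcal P(a\epsilon_j)\subseteq\mathcal P(h_i^2)$ for all $i\le j$. Lemma 2 with $\alpha=1$, the bound $N_i\le2^{id}$ and Lemma 8 then give (11) without the factor $a^{d/\nu}$.

The remaining levels satisfy $2^j<a^{1/(\nu-2)}$. For these, Lemma 8 gives $M_j(\mathcal X)\le C\epsilon_j^{-2}2^{jd}$. Their total contribution to the sum in (12) is at most $Ca^{(\nu+d)/(\nu-2)}$. This is polylogarithmic in $T$, and hence at most $CT\epsilon_J$. Therefore (12) is at most $CLaT\epsilon_J$, which completes the proof of Theorem 1. ∎

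### A.4 Lower Bound

We prove Theorem 2. A query with small Tchebyshev regret must nearly equalize $n+1$ weighted objectives. This is unlikely where few observations have been made, and the well observed cells can serve only a small fraction of the weights. In this section, constants may also depend on $p$ and $z$.

*Step 1: an event of positive probability.* Put $\delta=1/(12n)$ and define the affine functions

$$\ell_k(x)=1+(x_k-\tfrac12)\ \ (k\le n),\qquad\ell_{n+1}(x)=1-\sum_{k\le n}(x_k-\tfrac12),\qquad\ell_k(x)=3\ \ (k>n+1).$$

Here $x_k$ denotes the $k$th coordinate of $x$. Write $u_k(x)=\lambda_k(f_k(x)-z_k)$, so that $s_\lambda(f(x))=\min_ku_k(x)$.

Choose a set of positive $p$-mass, contained in a compact subset of the open simplex, on which the density is bounded. Let $\lambda^0$ lie in the support of the restriction of $p$ to this set. Let $\Lambda_0$ be the part of the set within a small distance of $\lambda^0$, so that $p(\Lambda_0)>0$.

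Let $G$ be the event that each $f_k$ is within a small $C^1$ distance of $z_k+\ell_k/\lambda_k^0$. By (F1) and (F2), $\mathbb P(G)>0$. Take both distances small enough that, on $G$ and for all $\lambda\in\Lambda_0$,

$$|u_k-\ell_k|\le\delta,\qquad\|\nabla u_k-\nabla\ell_k\|_1\le\delta\quad\text{on }\mathcal X,\text{ for every }k.$$

*Step 2: small regret forces near equality.* Suppose $G$ holds, $\lambda\in\Lambda_0$, and $x$ has regret at most $\eta\in(0,\delta]$ for $s_\lambda$. We claim that

$$u_k(x)\ge\tfrac12,\qquad|u_k(x)-u_l(x)|\le3(n+1)\eta\qquad(k,l\le n+1).\tag{13}$$

The center of $\mathcal X$ has scalarized value at least $1-\delta$. So $\underline u=\min_ku_k(x)\ge1-2\delta\ge1/2$, and $\ell_k(x)\ge1-3\delta$ for all $k$. Since $\sum_{k\le n+1}\ell_k=n+1$, we also have $\underline u\le1+\delta$, and $x_k\in[1/4,3/4]$ for $k\le n$.

Assume that $u_l(x)\ge\underline u+3(n+1)\eta$ for some $l\le n+1$. There is a vector $v$, supported on the first $n$ coordinates, with

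$$\|v\|_\infty\le n,\qquad v^\top\nabla\ell_l=-n,\qquad v^\top\nabla\ell_k=1\quad(k\le n+1,\ k\ne l).$$

The point $x'=x+3\eta v$ lies in $\mathcal X$. Moving to $x'$ lowers $u_l$ by at most $3\eta(n+1/2)$. It raises each other $u_k$ with $k\le n+1$ by at least $3\eta/2$. The remaining $u_k$ are at least $3-\delta$. Thus $\min_ku_k(x')\ge\underline u+3\eta/2$, contradicting the assumed regret. This proves (13).

*Step 3: cells with few observations.* Let $j$ be the least nonnegative integer with $2^{j(2\nu+n)}\ge T$, and write $h=h_j$ and $\epsilon=\epsilon_j$. Put $\eta=\vartheta\epsilon$. The constants $\vartheta\in(0,\delta]$ and $R\ge1$ will be chosen last, and $c,C$ do not depend on them.

Fix $t\le T$ and let $F=G\cap\{\lambda_t\in\Lambda_0,\ r_t\le\eta\}$. Call a level-$j$ cell $Q$ *crowded* if $Q^+$ contains more than $R\epsilon^{-2}$ of the first $t-1$ queries. Each query lies in at most $3^d$ enlarged cells. So there are at most $3^dT\epsilon^2/R\le3^dh^{-n}/R$ crowded cells.

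If $x$ lies in an uncrowded cell $Q$, then (3), Cauchy–Schwarz and (6) give

$$\sigma_{t1}^2(x)\ge\frac{\phi_Q(x)^2}{\|\phi_Q\|_{\kappa_1}^2+\rho_1^{-1}\sum_{t'<t}\phi_Q(x_{t'})^2}\ge\frac{c\epsilon^2}{R}.$$

Condition on $\mathcal H_t$, $x_t$ and $f_2$, but not on $G$. If $\lambda_t\in\Lambda_0$ and the cell of $x_t$ is uncrowded, then $u_1(x_t)-u_2(x_t)$ is Gaussian with standard deviation at least $c\epsilon/\sqrt R$. On $F$, this difference has absolute value at most $C\eta$ by (13). Hence

$$\mathbb P(F,\ \text{the cell of }x_t\text{ is uncrowded})\le C\vartheta\sqrt R.\tag{14}$$

*Step 4: crowded cells.* Now condition on $f$, with $G$ holding, and on the first $t-1$ rounds. This fixes the crowded cells, while $\lambda_t$ still has law $p$. Fix a cell $Q$. If $\lambda\in\Lambda_0$ and $x\in Q$ satisfy (13), then for $k\le n$,

$$\frac{\lambda_k}{\lambda_{n+1}}=\frac{u_k(x)}{u_{n+1}(x)}\cdot\frac{f_{n+1}(x)-z_{n+1}}{f_k(x)-z_k}.$$

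The first factor is $1+O(\eta)$, and $\eta\le h$ because $\nu>1$. In the second factor, the numerator and denominator lie in $[1/2,C]$, and each varies by at most $Ch$ over $Q$. Each of these $n$ ratios is therefore confined to an interval of length $Ch$ determined by $f$ and $Q$.

The map $\lambda\mapsto(\lambda_k/\lambda_{n+1})_{k\ne n+1}$ is a diffeomorphism from the open simplex onto $(0,\infty)^{K-1}$. The set $\Lambda_0$ is relatively compact in the open simplex, and the density is bounded on it. So the weights just described have $p$-mass at most $Ch^n$. Summing over the crowded cells,

$$\mathbb P(F,\ \text{the cell of }x_t\text{ is crowded})\le C/R.\tag{15}$$

By (14) and (15),

$$\mathbb P(r_t>\eta)\ge\mathbb P(G)\,p(\Lambda_0)-C/R-C\vartheta\sqrt R.$$

Choose $R$ large and then $\vartheta$ small, so that the right side is a positive constant. Summing over $t$ gives $\mathbb E\mathcal R_C(T)\ge c'T\epsilon\ge c''T^{(\nu+n)/(2\nu+n)}$. ∎

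### A.5 Auxiliary Results

**Lemma 6.** *Fix $k$, and put $q=\lfloor\nu\rfloor$, $D=\binom{q+d}{d}$ and $\theta=\min\{\nu,1\}/2$. For each level-$j$ cell $Q$ there are a subspace $V_Q$ of dimension at most $D$ and a map $\Psi_Q$ such that, for $x,x'\in Q$,*

$$\Phi(x)-\Psi_Q(x)\in V_Q,\qquad\|\Psi_Q(x)\|\le C\epsilon_j,\qquad\|\Psi_Q(x)-\Psi_Q(x')\|\le C\epsilon_j\big(|x-x'|/h_j\big)^\theta.$$

*Proof.* Write $h=h_j$ and set

$$\Psi_Q(x)=e^{i\omega^\top x}-\mathbf 1\{|\omega|\le1/h\}\,e^{i\omega^\top x_Q}\sum_{l=0}^q\frac{(i\omega^\top(x-x_Q))^l}{l!}.$$

The subtracted term is a polynomial in $x$ of degree at most $q$. Let $V_Q$ be the real span of its coefficients.

For $|\omega|\le1/h$, the modulus of $\Psi_Q(x)$ is at most $C(h|\omega|)^{q+1}$, and its gradient in $x$ has norm at most $Ch^{-1}(h|\omega|)^{q+1}$. For $|\omega|>1/h$, its modulus is one, and its increments are at most $2(|\omega||x-x'|)^\theta$. Since $\theta<\nu<q+1$, condition (2) gives

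$$\int_{|\omega|\le1/h}(h|\omega|)^{2q+2}S_k(\omega)\,d\omega+\int_{|\omega|>1/h}(h|\omega|)^{2\theta}S_k(\omega)\,d\omega\le Ch^{2\nu}.$$

Both norm bounds follow. ∎

**Lemma 7.** *For every level-$j$ cell $Q$ and every $a\ge1$,*

$$\mathbb P\big(\exists x\in Q:\ \bar\sigma_t(x)\le\epsilon_j,\ \|f'_t(x)-\mu_t(x)\|_\infty>a\epsilon_j\ \big|\ \mathcal H_t\big)\le Ce^{-ca^2}.$$

*Proof.* Fix $k$ and consider the points $x\in Q$ with $\bar\sigma_t(x)\le\epsilon_j$. On these points, the process $(f'_{tk}-\mu_{tk})/\epsilon_j$ has feature vectors $W_t\Phi(x)/\epsilon_j$ of norm at most one. By Lemma 6 and $\|W_t\|\le1$, each such vector is the sum of $W_t\Psi_Q(x)/\epsilon_j$ and a vector of norm at most $C$ in $W_tV_Q$. At radius $u$, these two parts have covering numbers at most $(C/u)^{d/\theta}$ and $(C/u)^D$. Apply (F3) and take a union bound over $k$. ∎

**Lemma 8.** *For every query sequence, every $A\subseteq\mathcal X$ and every $j\ge0$,*

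$$M_j(A)\le C\epsilon_j^{-2}\sum_{i=0}^j(1+j-i)N_i(A).$$

*Proof.* It suffices to fix $k$ and bound the size of $\mathcal T=\{t\le T:x_t\in A,\ \sigma_{tk}(x_t)>\epsilon_{j+1}\}$. Put

$$\Sigma=\rho_k^{-1}\sum_{t\in\mathcal T}\Phi(x_t)\otimes\Phi(x_t).$$

For $t\in\mathcal T$, let $v_t$ be the variance at $x_t$ computed from (3) using only the earlier queries in $\mathcal T$. Omitting observations cannot reduce a variance, so $v_t>\epsilon_{j+1}^2$. The usual determinant identity (Srinivas et al., 2010) gives

$$\ln\det(I+\Sigma)=\sum_{t\in\mathcal T}\ln(1+v_t/\rho_k)\ge c_1|\mathcal T|\epsilon_j^2.\tag{16}$$

Let $V_i$ be the sum of the spaces $V_Q$ over all cells of level at most $i$ that meet $A$, and put $V_{-1}=\{0\}$. For $j'\ge j$, split the feature space into the orthogonal blocks $V_i\ominus V_{i-1}$, $0\le i\le j'$, and $V_{j'}^\perp$.

Block $i$ has dimension at most $DN_i(A)$. For $x\in A$, the distance from $\Phi(x)$ to $V_{i-1}$ is at most $C\epsilon_i$. This follows from Lemma 6 for $i\ge1$, and from $\|\Phi(x)\|\le1$ for $i=0$. Hence the compression of $\Sigma$ to block $i$ has trace at most $C_1|\mathcal T|\epsilon_i^2$. Likewise, its compression to $V_{j'}^\perp$ has trace at most $C_1|\mathcal T|\epsilon_{j'}^2$.

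By Fischer's inequality, $\ln\det(I+\Sigma)$ is at most the sum of the log-determinants of the diagonal blocks. On $V_{j'}^\perp$, use $\ln(1+y)\le y$. On block $i$, apply to each eigenvalue the inequality

$$\ln(1+y)\le wy+\ln(1/w)\qquad(y\ge0,\ 0<w\le1)$$

with $w=2^{-(2\nu+1)(j'-i)}$. Since $w\epsilon_i^2=2^{-(j'-i)}\epsilon_{j'}^2$, this yields

$$\ln\det(I+\Sigma)\le3C_1|\mathcal T|\epsilon_{j'}^2+C\sum_{i\le j'}(j'-i)N_i(A).$$

Take $j'=j+l$, with the constant $l$ large enough that $3C_12^{-2\nu l}\le c_1/2$. Comparing with (16), and using $N_i(A)\le2^{ld}N_j(A)$ for $j<i\le j'$, proves the lemma. ∎
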